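# ArCHer Revisited: Bounding Critic Error via a Scalar Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critic for a multi-turn language agent can be trained on whole utterances or on single tokens. The main theorem of Zhou, Zanette, Pan, Levine and Kumar (2024) bounds the advantage error of fitted policy evaluation at both levels. Its proof uses a martingale bound for least squares, the Bellman residual of an averaged critic, and a quadratic expansion with a cross term. How much of this is needed? We give a half-page proof that uses none of the three and cites no lemma. One application of Markov's inequality controls each regression, and one scalar recursion controls the distance to the true Q-function. The resulting bounds are slightly stronger than the original ones. We also make explicit a necessary condition on the number of iterations, and extend the token-level bound to dependent tokens cut from the same utterance.

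## 1 Introduction

ArCHer (Zhou et al., 2024) trains language agents with an utterance-level critic and a token-level actor. Its theoretical support is a theorem that bounds the error of the estimated advantages for an utterance-level critic and for a token-level critic. Both are obtained by running fitted policy evaluation (FPE) and averaging the iterates.

The original proof has four stages. It imports a least squares bound that rests on Freedman's inequality. It regroups the iterates to bound the Bellman residual of their average. It converts that residual into a Q-function error by expanding a square and estimating a cross term. Finally, it passes to advantages at the cost of a factor of four.

In this paper we average the *distances* from the iterates to the true Q-function. These numbers obey a linear recursion, which can simply be summed, so neither the residual of the average nor the cross term appears. The regressions need no martingale inequality, because Bellman completeness puts the regression function in the class, and any other candidate has to beat it on a fresh sample. Passing to advantages costs nothing, because it only subtracts a conditional mean.

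Our main contribution is the resulting proof, given in full in Appendix A.2. It yields every inequality in the formal theorem of Zhou et al. (2024, Appendix G), with the stated constants. Appendix B contains complements that this proof does not use.

## 2 Related Work

**Analyses of the ArCHer critic.** The only earlier proof of the theorem that we know is that of Zhou et al. (2024). It takes an occupancy inequality from Zhou et al. (2023), who also average FPE iterates, and a least squares bound from Song et al. (2023). We keep its algorithm and assumptions.

**Contraction in occupancy norms.** Weighted $L^2$ contraction is a classical tool in policy evaluation (Tsitsiklis and Van Roy, 1997). The modulus $\sqrt\gamma$ for a discounted occupancy measure, with the proof by Jensen's inequality that we repeat, appears in Hallak et al. (2015). The same rate appears in the last-iterate bound of Chang et al. (2022) for linear critics. Closest to our argument are van der Laan and Kallus (2025; 2026, Lemma D.2), who propagate regression errors through this contraction for an occupancy-weighted algorithm. We apply that idea to the unweighted, averaged critic.

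**Fast rates for least squares.** Bounding the second moment of the excess squared loss by its mean is standard (Lee et al., 1996). In reinforcement learning it is usually combined with Bernstein's inequality (Chen and Jiang, 2019) or Freedman's inequality (Song et al., 2023). A proof assembled from these works would establish a deviation inequality for every candidate and then solve for the error. We need only the probability that one sum is nonpositive. We bound it by the direct Cramér–Chernoff method, as in Mehta and Williamson (2014) and van Erven et al. (2015). Neither this method nor the contraction is new. Our contribution is to reduce the theorem to their most elementary forms.

## 3 Fitted Policy Evaluation at Two Levels

### 3.1 Utterance and Token Level MDPs

In the utterance-level MDP, a state is an interaction history, an action is an utterance padded to $L$ tokens, and the discount is $\gamma\in(0,1)$. In the token-level MDP, a state is a history together with a partial utterance, an action is one token, and the discount is $\beta=\gamma^{1/L}$. The environment responds after the $L$-th token.

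An utterance-level data distribution induces a token-level *split distribution*: draw an utterance transition and keep one of its $L$ token transitions, chosen uniformly.

### 3.2 Preliminaries: Notation for Both Levels

Fix a policy $\pi$ in either MDP, and write $\alpha\in\{\gamma,\beta\}$ for the discount and $r(s,a)$ for the reward. Set

$$f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad Pf(s,a)=\mathbb E[f(s',\pi)\mid s,a],\qquad \mathcal Tf=r+\alpha Pf .$$

The Q-function $Q^\pi$ is the fixed point of $\mathcal T$. The advantage induced by $f$ is $A_f(s,a)=f(s,a)-f(s,\pi)$, and $A^\pi=A_{Q^\pi}$.

Let $d_0$ be the law of the initial state and of an action drawn from $\pi$. The occupancy measure $d^\pi=(1-\alpha)\sum_{t\ge0}\alpha^td_0P^t$ satisfies

$$d^\pi=(1-\alpha)d_0+\alpha\, d^\pi P\ \ge\ \alpha\, d^\pi P. \tag{1}$$

We write $\|\cdot\|$ for the norm of $L^2(d^\pi)$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

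### 3.3 The Algorithm

FPE receives a function class $\mathcal F$ and independent datasets $\mathcal D_1,\dots,\mathcal D_K$. Each contains $M$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\nu$. Starting from any $f_0\in\mathcal F$, it computes

$$f_k\in\arg\min_{f\in\mathcal F}\sum_{(s,a,r,s')\in\mathcal D_k}\big(f(s,a)-r-\alpha f_{k-1}(s',\pi)\big)^2$$

and returns $\bar f=\frac1K\sum_{k=1}^Kf_k$. The quantity to be bounded is

$$\mathrm{Err}=\|A_{\bar f}-A^\pi\|^2 .$$

## 4 Theoretical Analysis

**Conditions for convergence.** As in Zhou et al. (2024), the class $\mathcal F$ is finite, bounded by $R$ and Bellman complete, and the density ratio $d^\pi/\nu$ is at most $C$. These conditions are imposed at the level being analyzed.

**Statistical error with finite samples.** Let $N$ be the number of utterance transitions and let $\delta\in(0,1)$. Define

$$\ell=\log\frac{2|\mathcal F|K}{\delta},\qquad \epsilon(n)=64\,CR(R+1)\sqrt{\ell/n},\qquad \epsilon_{stat}=\epsilon(N).$$

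The last quantity is the statistical error of Zhou et al. (2024).

**Theorem 1 (Main Theorem; Informal).** *For a suitable number of iterations, each of the following holds with probability at least $1-\delta$:*

$$\mathrm{Err}\le\frac{8R\sqrt{\epsilon_{stat}}}{1-\gamma}\quad\text{(utterance level)},\qquad \mathrm{Err}\le\frac{8R\sqrt{\epsilon_{stat}}}{(1-\gamma^{1/L})L^{1/4}}\quad\text{(token level)}.$$

**Relation to the original statement.** We take the formal theorem in the appendix of Zhou et al. (2024) as the statement to prove. We read its utterance-level discount "$\gamma^L$" as $\gamma$, as its displayed bounds do. Three further points need care.

1. That theorem does not specify $K$, and it is false for arbitrary $K$. Its proof implicitly fixes one balanced value. We cover a range containing this value (Appendix B.1).
2. Its proof treats the $NL$ token transitions as independent, and Theorem 1 uses the same model. Corollary 1(i) proves the bound for tokens actually cut from $N$ utterances, with a different choice of $K$.
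3. Its informal version omits a factor $L^{1/4}$ that is present in the formal token-level bound. Corollary 1(ii) proves this stronger version for independent transitions, again with a different $K$.

## 5 Discussion and Conclusion

Both ArCHer bounds follow from one estimate that holds in any discounted MDP. The two levels differ only in the discount and the number of samples. The same estimate also gives $\mathrm{Err}\le16\,\epsilon(n)/(1-\alpha)^2$ from $n$ transitions. Up to logarithms, this improves the rate from $n^{-1/4}$ to $n^{-1/2}$ at the cost of one more horizon factor.

Like the original results, ours are upper bounds, and do not by themselves show that a token-level critic must be worse. We also do not prove the two improvements of Corollary 1 simultaneously.

## References

- J. D. Chang, K. Wang, N. Kallus and W. Sun (2022). Learning Bellman complete representations for offline policy evaluation. ICML. arXiv:2207.05837.
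- J. Chen and N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. ICML.
- A. Hallak, A. Tamar and S. Mannor (2015). Emphatic TD Bellman operator is a contraction. arXiv:1508.03411.
- W. S. Lee, P. L. Bartlett and R. C. Williamson (1996). Efficient agnostic learning of neural networks with bounded fan-in. IEEE Transactions on Information Theory.
- N. A. Mehta and R. C. Williamson (2014). From stochastic mixability to fast rates. arXiv:1406.3781.
- Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy and W. Sun (2023). Hybrid RL: Using both offline and online data can make RL efficient. ICLR. arXiv:2210.06718.
- J. N. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control.
- L. van der Laan and N. Kallus (2025). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
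- L. van der Laan and N. Kallus (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson (2015). Fast rates in statistical and online learning. arXiv:1507.02592.
- Y. Zhou, A. Sekhari, Y. Song and W. Sun (2023). Offline data enhanced on-policy policy gradient with provable guarantees. arXiv:2311.08384.
- Y. Zhou, A. Zanette, J. Pan, S. Levine and A. Kumar (2024). ArCHer: Training language model agents via hierarchical multi-turn RL. arXiv:2402.19446.

# Appendices

## A Proof of Main Theorem

### A.1 Assumptions

**Assumption 1 (Bellman completeness).** The class $\mathcal F$ is finite, its members take values in $[-R,R]$ with $R>0$, and $\mathcal T\mathcal F\subseteq\mathcal F$.

**Assumption 2 (Density ratio).** $d^\pi\le C\nu$.

The functions $\mathcal T^jf_0$ lie in $\mathcal F$ and converge to $Q^\pi$, so $|Q^\pi|\le R$. Since $d^\pi$ and $\nu$ are probability measures, $C\ge1$.

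### A.2 Proof of Main Theorem

**Lemma 1 (Error of FPE).** *Let $\eta=12R\sqrt{C\ell/M}$. Under Assumptions 1 and 2, for any $K,M\ge1$, with probability at least $1-\delta$,*

$$\|A_{\bar f}-A^\pi\|\le\min\Big\{2R,\ \frac{2}{1-\alpha}\Big(\eta+\frac{2R}K\Big)\Big\}.$$

*Proof.* **A distant candidate is rarely selected.** Condition on $\mathcal D_1,\dots,\mathcal D_{k-1}$ and put $g=\mathcal Tf_{k-1}\in\mathcal F$. A label in round $k$ equals $g(s,a)+\xi$, where $\mathbb E[\xi\mid s,a]=0$ and $|\xi|\le2R$. Fix $f\in\mathcal F$ and let $u=f-g$. On one transition, the loss of $f$ minus the loss of $g$ is $Z=u(u-2\xi)$. Hence

$$\mathbb EZ=\|u\|_\nu^2,\qquad |Z|\le6R|u|\le12R^2 .$$

Take $\lambda=1/(72R^2)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\mathbb Ee^{-\lambda Z}\le1-(\lambda-36R^2\lambda^2)\|u\|_\nu^2=1-\frac{\|u\|_\nu^2}{144R^2}\le\exp\Big(-\frac{\|u\|^2}{144\,CR^2}\Big). \tag{2}$$

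FPE can select $f$ only if the $M$ independent copies of $Z$ have a nonpositive sum. By Markov's inequality, this has probability at most $(\mathbb Ee^{-\lambda Z})^M$, which is at most $e^{-\ell}$ when $\|u\|>\eta$. A union bound over $f$ and $k$ shows that, with probability at least $1-\delta$,

$$\|f_k-\mathcal Tf_{k-1}\|\le\eta\qquad\text{for all }k\le K.$$

**The distances obey a linear recursion.** Jensen's inequality and (1) give $\|\alpha Ph\|^2\le\alpha^2\,\mathbb E_{d^\pi P}[h^2]\le\alpha\|h\|^2$ for every bounded $h$. Also $\mathcal Tf_{k-1}-Q^\pi=\alpha P(f_{k-1}-Q^\pi)$. So on the event above, the numbers $e_k=\|f_k-Q^\pi\|\in[0,2R]$ satisfy

$$e_k\le\eta+\sqrt\alpha\,e_{k-1}.$$

Averaging over $k$ shows that $\bar e=\frac1K\sum_{k=1}^Ke_k$ satisfies $\bar e\le\eta+2R/K+\sqrt\alpha\,\bar e$. Since $1-\sqrt\alpha\ge(1-\alpha)/2$ and $\bar e\le2R$, the number $\bar e$ is at most the claimed minimum.

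Finally, under $d^\pi$ the function $A_{\bar f}-A^\pi$ is $\bar f-Q^\pi$ minus its conditional mean given $s$. Therefore $\|A_{\bar f}-A^\pi\|\le\|\bar f-Q^\pi\|\le\bar e$. ∎

**Theorem 1 (Main Theorem).** *Run FPE on $n=MK$ transitions, at a level where Assumptions 1 and 2 hold, with*

$$(n/\ell)^{1/4}\le4K\le(1+1/R)\,(n/\ell)^{1/2}. \tag{3}$$

*Each of the following holds with probability at least $1-\delta$. The last inequality in each part uses the normalization $R\le1/(1-\gamma)$, and the others hold for any $R$.*

*(a) At the utterance level, with $n=N$,*

$$\begin{aligned}\mathrm{Err}\le\frac{8R\sqrt{\epsilon_{stat}}}{1-\gamma}&\le\frac4{1-\gamma}\Big(\epsilon_{stat}+2(R+1)\sqrt{\epsilon_{stat}}\Big)\\&\le\frac4{\gamma L(1-\gamma^{1/L})}\Big(\epsilon_{stat}+2\Big(\frac1{1-\gamma}+1\Big)\sqrt{\epsilon_{stat}}\Big).\end{aligned}$$

*(b) At the token level, with $n=NL$,*

$$\mathrm{Err}\le\frac{8R\sqrt{\epsilon_{stat}}}{(1-\gamma^{1/L})L^{1/4}}\le\frac4{(1-\gamma^{1/L})L^{1/2}}\Big(\epsilon_{stat}+2\Big(\frac1{1-\gamma}+1\Big)\sqrt{\epsilon_{stat}}\,L^{1/4}\Big).$$

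*Proof.* The upper and lower bounds in (3) give, respectively,

$$\eta^2=\frac{144\,CR^2\ell K}{n}\le\frac9{16}\,\epsilon(n),\qquad\Big(\frac{2R}K\Big)^2\le64R^2\sqrt{\ell/n}\le\epsilon(n). \tag{4}$$

Multiplying the two bounds of Lemma 1 now yields

$$\mathrm{Err}\le\frac{4R}{1-\alpha}\Big(\eta+\frac{2R}K\Big)\le\frac{8R\sqrt{\epsilon(n)}}{1-\alpha}. \tag{5}$$

For (a), take $\alpha=\gamma$ and use $1-\gamma=(1-\beta)\sum_{i=0}^{L-1}\beta^i\ge\gamma L(1-\beta)$. For (b), take $\alpha=\beta$ and use $\epsilon(NL)=\epsilon_{stat}/\sqrt L$. ∎

## B Additional Results

### B.1 The Number of Iterations

**Condition (3) covers the original choice.** Zhou et al. (2024) bound the quantity

$$\epsilon_0=C\Big(\frac{4(R+1)^2}K+\frac{256R^2\ell}M\Big)$$

from above by $\epsilon(MK)$. By the AM–GM inequality, $\epsilon_0\ge\epsilon(MK)$, with equality only when the two summands agree. That step therefore requires

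$$4K=\tfrac12(1+1/R)\,(n/\ell)^{1/2}.$$

This value meets the upper bound in (3). It meets the lower bound because $(4K)^2\ge16K\ge(n/\ell)^{1/2}$.

One may instead take $\epsilon_0$ as the definition of the statistical error. Both $\eta^2$ and $(2R/K)^2$ are at most $\epsilon_0$, so (5) then holds with $\epsilon_0$ in place of $\epsilon(n)$ for all $K$ and $M$.

**Some condition is necessary.** Let states and actions lie in $\{-1,1\}$, with next state $s'=a$, zero reward and discount $\gamma$. Let the initial state, $\pi$ and $\nu$ be uniform. For $f_0(s,a)=s$ we have $\mathcal Tf_0(s,a)=\gamma a$ and $\mathcal T^2f_0=0$. Thus $\mathcal F=\{f_0,\mathcal Tf_0,0\}$ satisfies both assumptions, with $C=1$.

If $K=1$, every label equals $\gamma a$, so $\bar f(s,a)=\gamma a$. Then $\mathrm{Err}=\gamma^2$ for every $N$, whereas $\epsilon_{stat}\to0$.

### B.2 Dependent Tokens and the Informal Bound

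**Corollary 1.** *Suppose Assumptions 1 and 2 hold at the token level for a split distribution $\nu$, and let $C\ell K^2\le M\le16\,C\ell K^2$. Each of the following holds with probability at least $1-\delta$.*

*(i) If each $\mathcal D_k$ consists of all token transitions of $M$ independent utterance transitions, and $N=MK$, then the bounds of Theorem 1(b) hold.*

*(ii) If each $\mathcal D_k$ consists of $M$ independent token transitions, and $NL=MK$, then*

$$\mathrm{Err}\le\frac{8R\sqrt{\epsilon_{stat}}}{(1-\gamma^{1/L})L^{1/2}}.$$

For $R\le1/(1-\gamma)$, part (ii) implies the informal token-level bound of Zhou et al. (2024, Section 4).

*Proof.* Lemma 1 remains valid in case (i). To see this, replace $Z$ by its average $\bar Z$ over the $L$ transitions of one utterance. Convexity gives $\mathbb Ee^{-\lambda\bar Z}\le\mathbb Ee^{-\lambda Z}$, where $Z$ is taken at a uniform position, that is, under $\nu$. So the bound (2) applies to the $M$ independent averages, and the rest of the proof is unchanged.

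In both cases put $H=1/(1-\beta)$ and $n=MK$. The hypothesis on $M$ gives $\eta\le12R/K$ and $K^{-3}\le16\,C\ell/n$. Lemma 1 and the inequality $\min\{1,x\}^2\le x^{3/4}$ then give

$$\mathrm{Err}\le4R^2\Big(\frac{16H}K\Big)^{3/4}\le64R^2H^{3/4}\Big(\frac{C\ell}n\Big)^{1/4}\le\frac{8RH\sqrt{\epsilon(n)}}{(CH)^{1/4}}.$$

The state-action pairs at the first position of an utterance have mass $1/L$ under $\nu$, and mass at least $1-\beta$ under $d^\pi$. Hence $CH\ge L$. Substituting $n=N$ proves (i), and substituting $n=NL$ proves (ii). ∎

### B.3 The Density Ratios at the Two Levels

Theorem 1(b) assumes Assumption 2 at the token level, as the original theorem does. Zhou et al. (2024) also state, in a separate lemma, that the token-level coefficient equals the utterance-level coefficient $C_{\rm utt}$. For the split distribution this needs a correction.

Write $d_{\rm utt}(s,a_{1:i})$ and $\nu_{\rm utt}(s,a_{1:i})$ for the utterance-level marginals of a state and a prefix of length $i$. Token $i$ of utterance $t$ is generated at time $tL+i-1$, so the token-level density ratio equals

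$$\frac{L(1-\beta)\beta^{i-1}}{1-\gamma}\cdot\frac{d_{\rm utt}(s,a_{1:i})}{\nu_{\rm utt}(s,a_{1:i})}\ \le\ \frac{C_{\rm utt}}{\gamma}.$$

The first factor exceeds $1$ when $i=1<L$, so the two coefficients can differ.

The factor $9/16$ in (4) absorbs this loss whenever $\gamma\ge9/16$. In that range, which contains every discount listed for the ArCHer experiments, Theorem 1(b) also holds with $\epsilon_{stat}$ computed from $C_{\rm utt}$.
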